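\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}

\title{\bf Controllability of Uniformly Coupled Networks of Arbitrary Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n\geq 2$ spins of arbitrary magnitudes, all pairs of which are coupled by the same bilinear interaction, with symmetric tensor $g$. Each spin may carry its own static local term. The only controls are two components of a magnetic field which acts equally on all spins. We determine the dynamical Lie algebra and the reachable evolutions whenever $g$ is not a linear combination of the quadrupole tensors of the local terms. This covers all local terms if $\tr g\neq0$, as for the Ising interaction, and all $g\neq 0$ if there are no local terms. Arbitrary special unitary evolutions can then be performed, independently, on all inequivalent irreducible invariant subspaces which contain more than one angular momentum multiplet, and the dynamics on the remaining subspaces is classified. In particular, $n$ identical spins $s\geq1$ with anisotropic coupling and no local terms are subspace controllable if and only if $n\not\equiv1$ modulo $2s+1$.
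\end{abstract}

\section{Introduction}

Which evolutions a finite dimensional quantum system can perform is decided by its {\it dynamical Lie algebra}, the Lie algebra generated by the available Hamiltonians multiplied by $i$ \cite{JS}. When this algebra contains all traceless skew-Hermitian matrices, the system is {\it operator controllable}. Symmetries rule this out, since they split the state space into invariant subspaces. The system is {\it subspace controllable} if every special unitary evolution can be performed, up to a phase, on each irreducible invariant subspace. One may further ask whether inequivalent subspaces can be steered independently, and which relative phases are available.

Albertini and D'Alessandro \cite{AD18} studied these questions for $n$ spins $\frac12$ with equal Ising couplings and a common control field. Their main theorem identifies the dynamical Lie algebra with the algebra of all traceless, permutation invariant, skew-Hermitian matrices. Kazi, Larocca and Cerezo \cite{KLC} showed that this needs a correction for $n\geq4$: the semisimple part is as claimed, but the center has dimension one. Also for spin $\frac12$, multipartite networks are treated in \cite{AD21}, the network with a single control in \cite{AYZ}, and globally controlled chains and graphs in \cite{Hu,GMGZ}. For sites of dimension $d>2$, the closest work we know is by D'Alessandro \cite{DA}. He allows all collective $su(d)$ controls and proves subspace controllability for three qutrits.

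Here we keep only the two magnetic controls of \cite{AD18}, and we let the spins be arbitrary. The controls then generate just $su(2)$. For spin $\frac12$, every irreducible invariant subspace is a single angular momentum multiplet, and the drift is a polynomial in the controls. Both facts fail for higher spin, and a new obstruction to controllability appears. We also allow every symmetric coupling tensor $g$, spins of different magnitudes, and static local terms which may break the permutation symmetry.

\medskip
{\bf Our results are the following.} They assume that $g$ is not in the span of the quadrupole tensors of the local terms (condition (\ref{A}) below). This is automatic for the Ising interaction, and it cannot be omitted (Remark \ref{sharp}).

\begin{enumerate}
\item We determine the dynamical Lie algebra for all $n\geq2$ and all spins (Theorem \ref{T1} and Proposition \ref{free}). Its Lie group is compact and is the set of reachable evolutions (Theorem \ref{T2}).

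\medskip
{\bf For particular networks:}

\item With anisotropic coupling and no local terms, the algebra contains the whole semisimple part of the permutation invariant algebra, unless the numbers of spins satisfy explicit congruences. In that case exactly one summand shrinks to $su(2)$. For identical spins $s\geq 1$ this happens precisely when $n\equiv1$ modulo $2s+1$ (Theorem \ref{T3}). The case $s=\frac12$ is the corrected theorem of \cite{AD18,KLC}.

\item With local terms, operator controllability is equivalent to an explicit condition on pairs of sites (Theorem \ref{T4}).
\end{enumerate}

The proof does not compute a basis by repeated brackets. If $\tr g\neq0$, the dynamical Lie algebra contains the square of the total spin, up to a constant, and we show that this quadratic relation leaves no room for a smaller algebra. If $\tr g=0$, a positivity property of Schur polynomials produces an operator of rank one. The separation of the center from the semisimple part follows \cite{ZZSB,KLC,DA}. The passage from single subspaces to their direct sum is a Goursat type argument, as in \cite{HLM}.

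\subsection{Definitions and elementary properties}

Site $k=1,\dots,n$ carries a spin $s_k\in\{\frac12,1,\frac32,\dots\}$, of dimension $d_k=2s_k+1$. Its Hermitian spin matrices $S^k=(S^k_x,S^k_y,S^k_z)$ satisfy $[S_x,S_y]=iS_z$ and cyclic permutations. On $\cH=\bigotimes_k\CC^{d_k}$ we put
\[
J_a=\sum_kS_a^k\quad(a=x,y,z),\qquad J^2=J_x^2+J_y^2+J_z^2 .
\]
The {\it rotations} are the unitaries generated by the $J_a$, and a {\it multiplet} is an irreducible subspace for them. The system is $\dot X=-iH(t)X$, $X(0)={\bf 1}$, with
\begin{equation}\label{Ham}
H(t)=H_0+J_xu_x(t)+J_yu_y(t),\qquad H_0=\sum_{k<l}S^k\cdot gS^l+\sum_kA_k .
\end{equation}
The controls are real and piecewise constant, $g$ is a real symmetric $3\times3$ matrix, and the {\it local term} $A_k$ is a traceless Hermitian matrix on site $k$. The Ising interaction is $g=\operatorname{diag}(0,0,1)$. The dynamical Lie algebra $\cL$ is generated by $iH_0,iJ_x,iJ_y$.

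Under rotations, the matrices on one spin $s$ split as $T_0\oplus T_1\oplus\dots\oplus T_{2s}$, where the space $T_r$ of multipoles of {\it rank} $r$ is irreducible of dimension $2r+1$. For $s_k\geq1$, the rank $2$ component of $A_k$ is $S^k\cdot D_kS^k$ for a unique real traceless symmetric matrix $D_k$, its {\it quadrupole tensor}. For $s_k=\frac12$ we set $D_k=0$. Our assumption is
\begin{equation}\label{A}\tag{A}
g\notin\spn\{D_1,\dots,D_n\}.
\end{equation}
It holds whenever $\tr g\neq0$, and for every $g\neq0$ if all $D_k$ vanish.

Let $g_0$ be the traceless part of $g$. Then
\begin{equation}\label{split}
H_0=\tfrac12J\cdot gJ+\sum_kB_k+{\rm const},\qquad B_k:=A_k-\tfrac12S^k\cdot g_0S^k .
\end{equation}
Let $\cG$ be the Lie algebra generated by $iJ_x$, $iJ_y$ and $i\sum_kB_k$. It belongs to a network without interaction and is computed in Proposition \ref{free}. By (\ref{split}), $\cL$ and $\cG$ generate the same unital associative algebra $\cA$, which is closed under adjoints. Hence
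\[
\cH=\bigoplus_WW\otimes\CC^{m_W},\qquad \cA=\bigoplus_W\End(W)\otimes{\bf 1},
\]
where $W$ runs over the inequivalent irreducible representations of $\cG$ in $\cH$. We call these the {\it sectors}. A sector is {\it elementary} if it is a single multiplet, and {\it composite} otherwise. We regard $su(W)$ as acting on $W\otimes\CC^{m_W}$ and as zero on the other summands.

\begin{lemma}\label{top}
The largest eigenvalue of $J_z$ on a sector $W$ is simple. Consequently $J^2$ is not scalar on a composite sector.
\end{lemma}
\begin{proof}
Split the complexification of $\cG$ as $\fg_-\oplus\fg_0\oplus\fg_+$, according to the sign of the eigenvalues of $\operatorname{ad}J_z$. The elements of $\fg_0$ are sums of diagonal one-site matrices. They therefore have a common eigenvector $v$ in the top eigenspace of $J_z$, and $\fg_+v=0$. By the Poincar\'e--Birkhoff--Witt (PBW) theorem, $W$ is spanned by $v$ and its images under products of elements of $\fg_-$. These images have smaller eigenvalues. So the largest spin occurs once in $W$, and any other multiplet has a different value of $J^2$.
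\end{proof}

Since $\cL$ is invariant under rotations, it contains $i\bar H_0$, where
\begin{equation}\label{avg}
\bar H_0=\frac{\tr g}{6}\Big(J^2-\sum_ks_k(s_k+1)\Big)
\end{equation}
is the average of $H_0$ over all rotations. We denote by $Z$ the operator which acts on each sector $W$ as the scalar
\begin{equation}\label{Z}
\frac{\tr(H_0|_W)}{\dim W}=\frac{\tr(\bar H_0|_W)}{\dim W}.
\end{equation}
Finally, $L=\cL+i\cL$ is a reductive complex Lie algebra, so $L'=[L,L]$ is semisimple. The latter contains the $J_a$. It also contains $H_0-\bar H_0$, which lies in $\sum_a[J_a,L]$. By (\ref{avg}), $L'$ generates $\cA$. Thus {\it the sectors are pairwise non-isomorphic irreducible $L'$-modules}.

\section{Controllability}

Let $P$ be the projection onto the sum of the elementary sectors, with their multiplicities. Let $\cE$ be the Lie algebra generated by $iJ_xP$, $iJ_yP$ and $i(H_0-Z)P$. Like $\cG$, it is the algebra of a family of non-interacting spins, and Proposition \ref{free} below gives it explicitly.

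\begin{theorem}[Dynamical Lie Algebra]\label{T1}
Under assumption (\ref{A}), the dynamical Lie algebra of system (\ref{Ham}) is
\begin{equation}\label{main}
\cL=\Big(\bigoplus_{W\ {\rm composite}}su(W)\Big)\oplus\cE\oplus\spn\{iZ\}.
\end{equation}
\end{theorem}

\begin{theorem}[Controllability]\label{T2}
Under assumption (\ref{A}), the connected Lie group $e^{\cL}$ of (\ref{main}) is compact and equals the set of reachable evolutions. In particular, given an element of $SU(W)$ for each composite sector $W$, one control realizes all of them exactly and acts as the identity on the elementary sectors.
\end{theorem}
\begin{proof}
By (\ref{avg}) and (\ref{Z}), the eigenvalues of $Z$ are rational multiples of $\tr g$, so $e^{iZt}$ is periodic. The other summands of (\ref{main}) are semisimple, by Proposition \ref{free}, and generate compact groups. Hence $e^{\cL}$ is compact. For a right invariant system whose Lie algebra generates a compact group, the reachable set is that group \cite{JS}.
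\end{proof}

We now compute $\cG$ and $\cE$. A {\it marked spin} is a pair $(s,B)$, with $s\geq\frac12$ and $B$ a traceless Hermitian matrix on $\CC^{2s+1}$. Let $\fg(s,B)$ be the Lie algebra generated by the $iS_a$ and $iB$. Two marked spins are {\it equivalent} if some isomorphism $\fg(s,B)\to\fg(s',B')$ maps $iS_a$ to $iS_a'$ and $iB$ to $iB'$. Let $r(B)$ be the set of ranks $r\geq2$ in which $B$ has a nonzero component, and let $\theta$ multiply $T_r$ by $(-1)^{r+1}$.

We use the following theorem of Dynkin \cite{Dyn} (see also \cite[Theorem 11.6]{Katz}). A Lie subalgebra of $su(2s+1)$ which contains the $iS_a$ is the skew-Hermitian part of one of these spaces:
\begin{itemize}
\item $T_1$, which gives $su(2)$;
\item $T_1\oplus T_5$ for $s=3$, which gives $G_2$;
\item the sum of the $T_r$ with $r$ odd, which gives $so(2s+1)$ for integer $s$ and $sp(s+\frac12)$ otherwise;
\item the sum of all $T_r$ with $r\geq1$, which gives $su(2s+1)$.
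\end{itemize}
All these algebras are simple. (That a rank $2$ term suffices to control a single spin is well known in quantum control \cite{Merkel}.)

\begin{proposition}\label{free}
(a) The algebra $\fg(s,B)$ is $su(2)$ if $r(B)$ is empty, $su(2s+1)$ if $r(B)$ contains an even number, and $G_2$ if $s=3$ and $r(B)=\{5\}$. In the remaining cases it is $so(2s+1)$ or $sp(s+\frac12)$.

(b) The marked spins $(s,B)$ and $(s',B')$ are equivalent exactly in the following cases:
\begin{itemize}
\item[(i)] $B=b\cdot S$ and $B'=b\cdot S'$ with the same $b\in\mathbb R^3$;
\item[(ii)] $s=s'$, and $B'=B$ or $B'=\theta B$;
\item[(iii)] $\{s,s'\}=\{\frac32,2\}$, $r(B)=r(B')=\{3\}$, and $iB,iB'$ correspond under the unique isomorphism $sp(2)\cong so(5)$ which matches the spin matrices.
\end{itemize}

(c) For a finite family of marked spins, the direct sums $\oplus\, iS_a$ and $\oplus\, iB$ generate a direct sum with one copy of $\fg(s,B)$ for each equivalence class. Each copy acts on the members of its class through the isomorphisms above, and as zero on the others.
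\end{proposition}
\begin{proof}
Part (a) selects the smallest algebra in Dynkin's list which contains $iB$.

For (b), an equivalence commutes with rotations, so the same ranks occur in the two algebras. If only rank $1$ occurs, we are in case (i). Otherwise the list shows that either $s=s'$ and the algebras coincide, or they are $sp(m)$ and $so(2m+1)$ with $m\geq2$. The latter are isomorphic only for $m=2$. In that case an isomorphism matching the spin matrices exists, because $\Lambda^2\CC^4$ consists of spins $2$ and $0$. It remains to find the automorphisms which fix the $iS_a$. An inner one is trivial, by Schur's lemma. In the list, only $su(d)$ with $d\geq3$ has outer automorphisms, and they form one coset. This coset contains $\theta$, which is minus the transpose with respect to the rotation invariant bilinear form. This proves (b).

The algebra in (c) is compact and projects onto each simple algebra $\fg(s,B)$. So it is semisimple, and each projection is injective on one simple ideal and kills the others. Two projections have the same kernel exactly when the two marked spins are equivalent.
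\end{proof}

We obtain $\cG$ from the family $(s_k,B_k)$. We obtain $\cE$ from the family $(j,(H_0-Z)|_W)$, where $W$ runs over the elementary sectors of spin $j>0$.

\subsection{Proof of Theorem \ref{T1}}

The main work is to prove the following.

\medskip
\noindent{\bf Claim.} {\it If $W$ is composite, then $L'|_W=sl(W)$, and the dual $L'$-module $W^*$ is not isomorphic to any composite sector.}
\medskip

We prove it separately for $\tr g\neq0$ and $\tr g=0$, and then deduce (\ref{main}). In both cases $W$ is a fixed composite sector and $\fa=L'|_W$. This algebra is semisimple and acts irreducibly.

\subsubsection*{Case $\tr g\neq0$}

The center of $L$ acts by scalars on the sectors. By (\ref{avg}) there is therefore $X\in L'$ such that, on every sector $V$,
\begin{equation}\label{quad}
J^2=X+c_V{\bf 1},\qquad c_V\in\CC .
\end{equation}
On $W$, the operator $X$ is the traceless part of $J^2$. It is Hermitian, and nonzero by Lemma \ref{top}.

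\begin{itemize}
\item {\it Step 1: $\fa$ is simple.}

Otherwise $W=W_1\otimes W_2$, with both factors of dimension greater than one and $\fa\subseteq sl(W_1)\otimes{\bf 1}+{\bf 1}\otimes sl(W_2)$. Write $J_a=J_a'\otimes{\bf 1}+{\bf 1}\otimes J_a''$. Both triples satisfy the spin commutation relations, and by Lemma \ref{top} neither is zero. Each triple is thus linearly independent. So $J^2$ has the nonzero component $2\sum_aJ_a'\otimes J_a''$ in $sl(W_1)\otimes sl(W_2)$. The right hand side of (\ref{quad}) has no such component.

\item {\it Step 2: $\fa\cong sl(U)$ with $N:=\dim U\geq3$.}

The trilinear form $\tau(Y_1,Y_2,Y_3)=\tr_W((Y_1Y_2+Y_2Y_1)Y_3)$ on $\fa$ is symmetric and invariant. It is nonzero, since $\sum_a\tau(J_a,J_a,X)=2\tr_WX^2>0$. The only complex simple Lie algebras with a nonzero invariant cubic polynomial are the $sl(N)$ with $N\geq3$. This is Chevalley's restriction theorem together with the table of degrees in \cite[Section 3.7]{Hum}.

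Let $K_a\in sl(U)$ correspond to $J_a$. These matrices split $U$ into multiplets, not all trivial. Choose a standard basis in each multiplet, and declare the resulting basis $u_1,\dots,u_N$ orthonormal. Order it so that $K_zu_i=m_iu_i$ with $m_1\geq\dots\geq m_N$. The $K_a$ are Hermitian, and
\[
t_{il}:=|(K_x)_{il}|^2+|(K_y)_{il}|^2
\]
vanishes unless $u_i$ and $u_l$ are neighbors in one multiplet.

\item {\it Step 3: $W\cong\Lambda^rU$ for some $1\leq r\leq N-1$.}

There are indices $i,l$ with $m_i\neq m_l$ and $t_{il}=0$. If $U$ is one multiplet, take $1$ and $N$. Otherwise take $u_l$ outside some nontrivial multiplet and a suitable $u_i$ inside it. For this step only, pass to an orthonormal basis with first vector $(u_i+u_l)/\sqrt2$ and last vector $(u_i-u_l)/\sqrt2$. In that basis
\[
(K_x)_{N1}=(K_y)_{N1}=0,\qquad (K_z)_{N1}=\tfrac12(m_i-m_l)\neq0 .
\]
Let $v\in W$ be a highest weight vector for this basis, of weight $\mu$. Let $\beta$ be the highest root, so that the matrix unit $E_{N1}$ has weight $-\beta$. Two weights of $sl(U)$ add up to $-2\beta$ only if both equal $-\beta$. The component of $J^2v$ of weight $\mu-2\beta$ is therefore $(K_z)_{N1}^2E_{N1}^2v$. The vector $(X+c_W)v$ has no component of this weight, so $E_{N1}^2v=0$. Now $v$ is a highest vector, of weight $\mu_1-\mu_N$, for the $sl(2)$ generated by $E_{1N}$ and $E_{N1}$. Hence $\mu_1-\mu_N\leq1$, which means that $W$ is an exterior power of $U$.

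\item {\it Step 4: $r=1$ or $r=N-1$, so that $\fa=sl(W)$.}

Suppose that $2\leq r\leq N-2$. Lemma \ref{top} gives $m_r>m_{r+1}$. Then $m_2>m_{N-1}=-m_2$, so $m_2>0$. Thus $U$ contains two nontrivial multiplets, or one of dimension at least four. In either case there are four distinct indices with
\[
m_{i_1}>m_{i_2},\qquad m_{i_3}>m_{i_4},\qquad t_{i_1i_3}=t_{i_2i_4}=0 .
\]
In the first case take $i_1,i_2$ in one multiplet and $i_3,i_4$ in the other. In the second take four consecutive vectors of the multiplet.

For an $r$-element set $I$, the diagonal entry of $J^2$ at $u_I=\bigwedge_{i\in I}u_i$ is
\begin{align*}
f(I)=\sum_a\|J_au_I\|^2&=\Big(\sum_{i\in I}m_i\Big)^2+\sum_{i\in I,\ l\notin I}t_{il}\\
&=\sum_{i\in I}\Big(m_i^2+\sum_{l=1}^Nt_{il}\Big)+2\sum_{i<l,\ i,l\in I}(m_im_l-t_{il}).
\end{align*}
Fix a set of $r-2$ indices other than $i_1,\dots,i_4$, and let $f_{\alpha\gamma}$ be the value of $f$ when $i_\alpha$ and $i_\gamma$ are added to it. Then
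\[
f_{13}-f_{14}-f_{23}+f_{24}=2\big[(m_{i_1}-m_{i_2})(m_{i_3}-m_{i_4})+t_{i_1i_4}+t_{i_2i_3}\big]>0 .
\]
But (\ref{quad}) gives $f(I)=c_W+\sum_{i\in I}X_{ii}$, with $X$ viewed in $sl(U)$. This makes the left hand side zero, a contradiction.

\item {\it Step 5: $W^*$ is not a sector.}

Suppose that it is a sector $V$. Each $Y\in L'$ acts on $V$ as $-(Y|_W)^T$, so $J^2$ acts as $(J^2|_W)^T$. By (\ref{quad}), $(X|_W)^T+c_W=-(X|_W)^T+c_V$. Then the traceless matrix $X|_W$ is scalar, hence zero, which is false.
\end{itemize}

\subsubsection*{Case $\tr g=0$}

Now $\bar H_0=0$, so $L=L'$.

\begin{itemize}
\item {\it Step 1: the interaction can be isolated.}

Let $T$ be the space of complex traceless symmetric $3\times3$ matrices, and put $R(D)=\sum_{k<l}S^k\cdot DS^l$ for $D\in T$. Being invariant under rotations, $L$ contains the spin $2$ component of $H_0$, which is $R(g)+\sum_kS^k\cdot D_kS^k$. Rotations act irreducibly on $T$, so by Burnside's theorem they span $\End(T)$. Therefore
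\[
R(\Phi g)+\sum_kS^k\cdot(\Phi D_k)S^k\in L\qquad\text{for all }\Phi\in\End(T).
\]
By (\ref{A}), we can choose $\Phi$ to kill all $D_k$ and to send $g$ to any given matrix. Hence $R(T)\subseteq L$. With $x_k=S_x^k+iS_y^k$, we obtain in $L$ the operators
\begin{equation}\label{R01}
R_0=\sum_{k<l}(3S_z^kS_z^l-S^k\cdot S^l),\qquad R_1=\sum_{k\neq l}x_lS_z^k .
\end{equation}

\item {\it Step 2: description of $W$.}

For $s_k\geq1$, the quadrupole tensor of $B_k$ is $D_k-g/2$. By (\ref{A}), $g\neq D_k+D_l$ for all $k,l$, including $k=l$. Proposition \ref{free} then shows that $\fg(s_k,B_k)=su(d_k)$ for all $k$, and that equivalent sites have equal $s_k$ and equal $B_k$. So $\cG$ has one summand $su(d)$ for each class, acting in the same way on all its sites. By Schur--Weyl duality, a sector is specified by one Young diagram for each class, with at most $d$ rows and one box for each site.

Assign the sites to the boxes, and let $C_1,\dots,C_p$ be the columns of all these diagrams. Column $C_i$ consists of $h_i$ sites of a common dimension $q_i\geq h_i$. On $C_i$ take the antisymmetrized product of the $h_i$ highest eigenvectors of $S_z$, and let $w_+$ be the normalized tensor product of these vectors. It is the highest weight vector of a copy of $W$. Define $w_-$ in the same way from the lowest eigenvectors. Up to a phase, $w_-$ is the image of $w_+$ under the rotation by $\pi$ about the $y$ axis. These vectors span the extreme eigenspaces of $J_z$ on $W$, with eigenvalues $\pm j$, where
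\[
j=\sum_ij_i,\qquad j_i=\tfrac12h_i(q_i-h_i).
\]
If every column has $h_i=q_i$, or if the only exception has $h_i=1$, then $\dim W=2j+1$ and $W$ is elementary. Since $W$ is composite,
\begin{equation}\label{star}
\text{two columns have }h_i<q_i,\quad\text{or one column has }2\leq h_i<q_i .
\end{equation}

\item {\it Step 3: $\fa$ contains $E=|w_+\rangle\langle w_-|$.}

The $x_k$ commute. For a polynomial $F$ in them, $[S_z^k,F]=x_k\partial_kF$, and so
\[
[R_1,F]=\cD F,\qquad \cD:=\sum_{k\neq l}x_lx_k\partial_k .
\]
Hence $F_*:=\cD^{2j-1}(x_1+\dots+x_n)$ belongs to $L$. It is homogeneous of degree $2j$, so it raises $J_z$ by $2j$ and acts on $W$ as a multiple of $E$. We must show that $F_*w_-\neq0$.

Let $\nu=(\nu^1,\dots,\nu^p)$ be a tuple of Young diagrams, with $|\nu|$ boxes in total and at most $h_i$ rows in $\nu^i$. Let $\sigma_\nu$ be the product over $i$ of the Schur polynomials of shape $\nu^i$ in the variables $x_k$, $k\in C_i$. Then (see Appendix A)
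\begin{equation}\label{schur}
\cD\sigma_\nu=\sum_b\big(|\nu|-\kappa(b)\big)\sigma_{\nu+b}.
\end{equation}
The sum runs over the boxes $b$ whose addition gives another such tuple, and $\kappa(b)$ is the column index of $b$ minus its row index. The coefficients in (\ref{schur}) are nonnegative. One vanishes only if all boxes of $\nu+b$ lie in a single row of a single diagram.

Let $\rho$ be the tuple of rectangles with $h_i$ rows and $q_i-h_i$ columns, so that $|\rho|=2j$. By (\ref{star}), $\rho$ contains a tuple with two boxes which do not lie in one row of one diagram. Build $\rho$ box by box, passing through this tuple. All coefficients met along the way are positive. Since $x_1+\dots+x_n$ is the sum of the $\sigma_\nu$ with $|\nu|=1$, the coefficient of $\sigma_\rho$ in $F_*$ is positive.

Identify $\CC^{d_k}$ with $\CC[x_k]/(x_k^{d_k})$, the lowest eigenvector of $S_z$ corresponding to $1$. Up to a factor, $w_-$ is then the product of the Vandermonde determinants of the columns. So $\sigma_\nu w_-$ is, up to that factor, the product of the determinants
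\[
\det\big(x_k^{\,\nu^i_t+h_i-t}\big)_{k\in C_i,\ 1\leq t\leq h_i}.
\]
This product vanishes unless $\nu^i_1\leq q_i-h_i$ for all $i$. For $|\nu|=2j$ that forces $\nu=\rho$, and $\sigma_\rho w_-$ is a nonzero multiple of $w_+$. Thus $F_*w_-\neq0$.

\item {\it Step 4: $W^*$ is not a composite sector.}

Let $\eta_W=\langle w_+|R_0|w_+\rangle$. This number depends only on the $L$-module $W$, since it is the trace of $R_0$ against the top spectral projection of $J_z$. Appendix B gives
\begin{equation}\label{eta}
2\eta_W=\sum_ij_i\big[2(j-j_i)+(h_i-1)(q_i-h_i+1)\big].
\end{equation}
By (\ref{star}), this is positive for every composite sector. On the other hand, the rotation by $\pi$ about the $y$ axis fixes $R_0$, so
\[
\eta_{W^*}=-\langle w_-|R_0|w_-\rangle=-\eta_W<0 .
\]

\item {\it Step 5: $\fa=sl(W)$.}

We use the classical argument for irreducible algebras with an element of rank one (cf.\ \cite{GQS}). The algebra $\fa$ is closed under adjoints, so it contains
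\[
Q=[E,E^\dagger]=|w_+\rangle\langle w_+|-|w_-\rangle\langle w_-| .
\]
Grade $\fa$ by the eigenvalues of $\operatorname{ad}Q$. The positive part kills $w_+$, and the part of degree zero preserves its line. By irreducibility and PBW, the kernel of $Q$ is $\fa_{-1}w_+$. Also $w_-=E^\dagger w_+$. So every vector orthogonal to $w_+$ has the form $Yw_+=(Y-Y^\dagger)w_+$, with $Y$ in the negative part. In addition, $iQw_+=iw_+$. The orbit of $w_+$ under the compact group of $\cL|_W=\fa\cap su(W)$ is therefore open in the unit sphere, and hence is the whole sphere.

A subalgebra of $su(W)$ whose group is transitive on the sphere is either $su(W)$ or conjugate to $sp(\frac12\dim W)$ \cite{MS,AD03}. In the second case $W\cong W^*$, which Step 4 excludes.
\end{itemize}

\subsubsection*{End of the proof}

Let $W$ be composite. By the Claim, exactly one simple ideal $\mathfrak b$ of $L'$ acts nontrivially on $W$, and it maps isomorphically onto $sl(W)$. Suppose that $\mathfrak b$ acts nontrivially, hence faithfully, on another sector $V$.

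If $V$ is composite, then $\mathfrak b$ is also the only simple ideal acting on $V$, and it maps onto $sl(V)$. Every automorphism of $sl(W)$ is a conjugation, possibly composed with minus the transpose. So $V\cong W$ or $V\cong W^*$ as $L'$-modules, and both have been excluded.

If $V$ is elementary, take $Y\in\mathfrak b$ which acts on $W$ as the traceless part of $J^2$. Then $Y\neq0$ by Lemma \ref{top}. The elements $[J_a,Y]$ of $\mathfrak b$ vanish on $W$, so they are zero. By Schur's lemma $Y$ is scalar on $V$, and being traceless it vanishes there. This contradicts faithfulness.

Thus $\mathfrak b$ acts only on $W$, and $\cL$ contains $\mathcal S:=\bigoplus_{W\ {\rm composite}}su(W)$. The operator $\bar H_0-Z$ is traceless on every sector and zero on the elementary ones. So $i(\bar H_0-Z)\in\mathcal S$, and $iZ\in\cL$. Subtracting from $iJ_x$, $iJ_y$ and $i(H_0-Z)$ their components in $\mathcal S$, we find the generators of $\cE$ in $\cL$. This proves one inclusion in (\ref{main}). The other holds because the right hand side is a Lie algebra containing $iH_0,iJ_x,iJ_y$. \qed

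\section{Dynamical Lie algebra analysis for particular networks}

\subsection{Case of no local terms}

Let all $A_k=0$ and $g_0\neq0$, so that (\ref{A}) holds. Let $n_d$ be the number of sites of dimension $d$. Denote by $\cL^{PI}$ the algebra of skew-Hermitian matrices which commute with all permutations of equal spins.

Here $B_k=-\frac12S^k\cdot g_0S^k$. By Proposition \ref{free}, $\cG$ has one summand $su(d)$ for each $d$ with $n_d>0$, acting equally on those $n_d$ sites. By Schur--Weyl duality, the sectors are the tuples of Young diagrams with $n_d$ boxes and at most $d$ rows, and
\[
\cL^{PI}=\bigoplus_Wu(W).
\]

The operator $Z$ is the average of $H_0$ over $e^{\cG}$. This average kills the coupling of unequal spins. For equal spins, it sends $S_a^kS_b^l$ to a combination of ${\bf 1}$ and the swap $\Pi_{kl}$. Taking traces against these two operators, and using $\tr S_z^2=d(d^2-1)/12$, gives
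\begin{equation}\label{Zsym}
Z=\frac{\tr g}{12}\sum_{k<l,\ s_k=s_l}(d_k\Pi_{kl}-{\bf 1}).
\end{equation}

To find $\cE$, let $W$ be an elementary sector of spin $j>0$. The algebra $\cG|_W$ is in Dynkin's list. So only one summand $su(d)$ acts nontrivially on $W$, and if $d\geq3$ then $\dim W=d$. By (\ref{split}), $(H_0-Z)|_W=\frac12J\cdot g_0J+\sum_kB_k$. There are three possibilities:
\[
\begin{array}{l|c|c}
W&\sum_kB_k&H_0-Z\\ \hline
\text{any spin $j$, with } d=2&0&\frac12J\cdot g_0J\\[2pt]
\text{standard representation, } d\geq3&-\frac12J\cdot g_0J&0\\[2pt]
\text{its dual, } d\geq3&\frac12J\cdot g_0J&J\cdot g_0J
\end{array}
\]
By Proposition \ref{free}(a), the corresponding algebra is $su(2)$ in the second row and $su(W)$ in the other two.

The last column vanishes exactly when $W$ is the standard representation of some $su(d)$, $d\geq2$. That sector is present if and only if
\begin{equation}\label{cong}
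n_d\equiv1\pmod d,\qquad n_e\equiv0\pmod e\quad\text{for all }e\neq d,
\end{equation}
which can hold for at most one $d$. Among the other elementary sectors, two distinct ones with the same $j$ lie in the first and third rows. Their entries in the last column differ by a factor $2$. By Proposition \ref{free}(b), no two elementary sectors are equivalent. We have proved the following.

\begin{theorem}\label{T3}
Let all $A_k=0$, and let $g$ not be a multiple of the identity. If (\ref{cong}) holds for no $d\geq3$, then
\[
\cL=[\cL^{PI},\cL^{PI}]\oplus\spn\{iZ\}=\bigoplus_Wsu(W)\oplus\spn\{iZ\},
\]
with $Z$ in (\ref{Zsym}). If (\ref{cong}) holds for some $d\geq3$, the formula changes in one summand: for the standard representation $W=\CC^d$, the algebra $su(d)$ is replaced by $su(2)$, acting irreducibly. In particular, $n$ identical spins $s\geq1$ are subspace controllable if and only if $n\not\equiv1\pmod{2s+1}$.
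\end{theorem}

\begin{remark}
Consider $n$ identical spins of dimension $d$ with Ising coupling, and let $p_d(n)$ be the number of partitions of $n$ into at most $d$ parts. Then
\[
\dim\cL=\binom{n+d^2-1}{n}-p_d(n)+1-\varepsilon\,(d^2-4),
\]
where $\varepsilon=1$ if $n\equiv1\pmod d$ and $\varepsilon=0$ otherwise. For $d=2$ this is the value $\binom{n+3}{3}-\lfloor n/2\rfloor$ of \cite{KLC}. The first exception occurs for four spins $1$, where
\[
\cL\cong su(15)\oplus su(15)\oplus su(6)\oplus su(2)\oplus u(1).
\]
It can be seen directly. The states of the exceptional sector have $S_z$ values $1,0,-1,m$ in some order, and their Ising energy is $-1$ for every $m$.
\end{remark}

\subsection{Case of local terms}

Assume (\ref{A}). If the marked spins $(s_k,B_k)$ are pairwise inequivalent, then $\cG=\bigoplus_k\fg(s_k,B_k)$ acts irreducibly on $\cH$. So $\cH$ is the only sector, it is composite because $n\geq2$, and $Z=0$. Theorem \ref{T1} gives $\cL=su(\cH)$.

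Suppose instead that two sites $k$ and $l$ are equivalent. Let $Y_\alpha$ be a basis of their common simple algebra, orthonormal for the negative of the Killing form. The operator $\sum_\alpha Y_\alpha^kY_\alpha^l$ is not scalar. It commutes with $\cG$, and hence with $\cL$. This proves the following.

\begin{theorem}\label{T4}
Under assumption (\ref{A}), system (\ref{Ham}) is operator controllable if and only if no two of the marked spins $(s_k,\,A_k-\frac12S^k\cdot g_0S^k)$ are related as in (i), (ii) or (iii) of Proposition \ref{free}.
\end{theorem}

For example, take identical spins $s\geq1$, Ising coupling, and
\[
A_k=\alpha_k\big((S_z^k)^2-\tfrac13s(s+1)\big).
\]
The network is operator controllable exactly when the numbers $|\alpha_k-\frac12|$ are distinct. Thus $\alpha_k+\alpha_l=1$ gives a conserved quantity, even if no permutation leaves the Hamiltonian invariant.

\begin{remark}\label{sharp}
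Theorem \ref{T1} fails for some nonzero $g$ which violate (\ref{A}). Take two spins $1$, $g=\operatorname{diag}(-1,-1,2)$ and $A_k=-S^k\cdot gS^k$. Then $\cG=su(3)$, and the symmetric subspace $W$ is a composite sector with spins $2$ and $0$. The operator $H_0$ is the zero component of a rank $2$ tensor, and its expectation in the highest state is $2-1-1=0$. By the Wigner--Eckart theorem, both diagonal blocks of $H_0|_W$ vanish. Let $\Sigma$ be $1$ on the first multiplet and $-1$ on the second, and let $\Theta$ be time reversal. The antiunitary $\Sigma\Theta$ commutes with $iH_0$ and the $iJ_a$ on $W$, so $\cL|_W\neq su(6)$. (This is the mechanism of the $O(6)$ limit of the interacting boson model \cite{IA}.) We do not classify the networks which violate (\ref{A}).
\end{remark}

\section*{Appendix A: Proof of formula (\ref{schur})}

Write $\cD=(\sum_lx_l)(\sum_kx_k\partial_k)-\ell$, with $\ell=\sum_kx_k^2\partial_k$. By homogeneity and Pieri's rule \cite{Mac}, the first term sends $\sigma_\nu$ to $|\nu|\sum_b\sigma_{\nu+b}$. Since $\ell$ is a derivation, it suffices to prove the known identity $\ell\sigma_\nu=\sum_b\kappa(b)\sigma_{\nu+b}$ for one diagram in $h$ variables.

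Put $a_\alpha=\det(x_k^{\alpha_t})$ and $\delta=(h-1,\dots,1,0)$, so that $\sigma_\nu=a_{\nu+\delta}/a_\delta$. With $e_t$ the unit vectors,
\[
\ell a_\alpha=\sum_t\alpha_ta_{\alpha+e_t},\qquad \Big(\sum_kx_k\Big)a_\alpha=\sum_ta_{\alpha+e_t}.
\]
A determinant with two equal exponents vanishes, so $\ell a_\delta=(h-1)(\sum_kx_k)a_\delta$. The quotient rule gives
\[
\ell\sigma_\nu=\sum_t\big(\nu_t+h-t-(h-1)\big)\frac{a_{\nu+\delta+e_t}}{a_\delta}=\sum_t(\nu_t+1-t)\,\sigma_{\nu+e_t},
\]
where the terms for which $\nu+e_t$ is not a diagram are zero. The box added in row $t$ has $\kappa=\nu_t+1-t$.

\section*{Appendix B: Calculation of $\eta_W$}

From (\ref{R01}),
\[
2R_0=3J_z^2-J^2-\sum_k\big(3(S_z^k)^2-s_k(s_k+1)\big).
\]
On $w_+$ the first two terms give $j(2j-1)$. A column of $h$ sites of dimension $q=2s+1$ contributes to the last sum
\[
\sum_{t=0}^{h-1}\big(3(s-t)^2-s(s+1)\big)=\tfrac12h(q-h)(q-2h),
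\]
by induction on $h$. Therefore $2\eta_W=\sum_ij_i(2j-1-q_i+2h_i)$. Formula (\ref{eta}) follows from $2j_i-1-q_i+2h_i=(h_i-1)(q_i-h_i+1)$.

\end{document}
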